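# A Sharp Lower Bound for Identifying the Best Markovian Arm: Exact Leading Term and Optimal Remainder

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence identification of the largest stationary mean among K positive recurrent Markov chains on a countable state space. Theorem 5 is a non-asymptotic lower bound whose leading constant $T^\sharp$ is at least the constant $T^*$ of Moulos (2019a), and can exceed it by any factor. Theorem 10 shows that $T^\sharp$ is the exact constant for every family of chains, with no mixing or parametric assumption. The remainder in our bound comes from an optimal stopping problem. Theorem 12 shows that it is optimal in the worst case over families, up to a universal factor that tends to one as K grows. It follows that the remainder stated by Moulos (2019a), the sum of the mean return times, is not valid, and that the second-order term of the sample complexity can be negative and polynomial in $\log(1/\delta)$.

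**Keywords:** Markovian bandits, best arm identification, countable state spaces, optimal stopping

## 1. Introduction

A learner faces K Markov chains with unknown transition probabilities. In each round it advances one chain by a step and sees the new state, and the other chains do not move. It must name the chain with the largest stationary mean, with error probability at most $\delta$, after as few rounds as possible.

This model first appeared in regret minimization, where Anantharam et al. (1987) extended the theory of Lai and Robbins (1985) to finite chains. For identification with i.i.d. arms from an exponential family, Garivier and Kaufmann (2016) showed that the sample complexity is asymptotically $T^*\log(1/\delta)$, where $1/T^*$ is the value of a game that goes back to Chernoff (1959). Moulos (2019a, Theorem 4) considered one-parameter families of positive recurrent chains on a countable space and stated the bound

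$$\mathbb E[\tau_\delta]\ \ge\ T^*D_2(\delta\,\|\,1-\delta)-\sum_{a=1}^K R_a. \tag{1}$$

Here $\tau_\delta$ is the number of samples, $D_2$ is the binary relative entropy, and $R_a$ is the mean return time of arm $a$ to its initial state. Moulos (2019b) gave a strategy within a factor of four of $T^*$ for exponential families of finite chains. The exact sample complexity was left open.

Two later works are closest to ours. Sethi et al. (2026) treat sequential tests for a single finite ergodic chain. They prove an asymptotically tight lower bound, with a correction term obtained from the Poisson equation. Degenne and Serré (2026), building on Ram and Ramdas (2026a), treat general i.i.d. arms. They show that $T^*$ is not always attainable, that the exact rate is the best growth rate of e-variables computed on blocks of samples, and that one algorithm attains this rate throughout a dominated model.

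In this work we sharpen the leading term of (1) and find its correct remainder. In Section 4 we prove

$$\mathbb E[\tau_\delta]\ \ge\ t_\delta-\rho(t_\delta),\qquad t_\delta=T^\sharp D_2(\delta\,\|\,1-\delta).$$

The constant $T^\sharp$ is defined like $T^*$, except that the alternatives are replaced by their pointwise closure. The function $\rho$ is sublinear, and measures the time that can be saved by abandoning arms in the middle of long excursions. In Section 5 we attain $T^\sharp$ for every family, which answers the open question in the full countable model. For i.i.d. arms this first-order result is covered by Degenne and Serré (2026). In Section 6 we show that the saving $\rho$ is real. Inequality (1) therefore fails, already on nine states, although its asymptotic consequence is true and follows from ours.

## 2. Preliminaries

Let $S\subset\mathbb R$ be countable. Let $\mathcal P$ be any set of irreducible, positive recurrent transition probability functions on $S$. Each $P\in\mathcal P$ has a stationary distribution $\pi_P$, and we assume that $\mu_P=\sum_x x\pi_P(x)$ converges absolutely. We call $\mathcal P$ a *one-parameter family* if it also meets the other assumptions of Moulos (2019a): the map $P\mapsto\mu_P$ is a bijection onto an interval, and all members have the same support. Our bounds do not need these assumptions, but our counterexamples satisfy them.

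Let $\mathcal Q$ be the set of substochastic functions, that is, of $Q:S\times S\to[0,1]$ with $\sum_yQ(x,y)\le1$ for all $x$. We give it the topology of pointwise convergence. By Fatou's lemma it is closed in $[0,1]^{S\times S}$, so it is compact and metrizable.

For a probability $\nu$ and a sub-probability $\xi$ on a countable set, let $D(\nu\|\xi)=\sum\nu\log(\nu/\xi)\in[0,\infty]$. The negative terms of this sum have total size at most one, since $\nu\log(\xi/\nu)\le\xi$. For $P\in\mathcal P$ and $Q\in\mathcal Q$ put

$$D(P\|Q)=\sum_x\pi_P(x)\,D\big(P(x,\cdot)\,\|\,Q(x,\cdot)\big).$$

We use the convention $0\cdot\infty=0$, and write $L=\log(1/\delta)$ and $u_+=\max(u,0)$.

To define the remainder, fix an irreducible, positive recurrent $P$ and a state $x$. Let $\zeta=\inf\{n>0:X_n=x\}$ and $R=\mathbb E_x\zeta=1/\pi_P(x)$. An *excursion* is a path from $x$ up to time $\zeta$. We will use the cycle formula (Durrett, 2010): for $F\ge0$,

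$$\mathbb E_x\sum_{n<\zeta}F(X_n,X_{n+1})=R\sum_{y,z}\pi_P(y)P(y,z)F(y,z). \tag{2}$$

Let $h(y)=\mathbb E_y\inf\{n\ge0:X_n=x\}$, and define

$$V(u)=\sup_{\sigma\le\zeta}\mathbb E_x\big(h(X_\sigma)-u\big)_+,\qquad \rho_{P,x}(t)=\inf_{u\ge0}\Big\{u+\frac tR\,V(u)\Big\}.$$

The supremum is over stopping times, which may be randomized. The following properties are proved in Appendix A.1.

**Lemma 1** *The function $\rho_{P,x}$ is concave and nondecreasing, and $\rho_{P,x}(0)=0$. As $t\to\infty$, we have $\rho_{P,x}(t)=o(t)$ and $\rho_{P,x}(t)\uparrow\sup_yh(y)$. For every $p>1$,*

$$\rho_{P,x}(t)\le2\big(t\,\mathbb E_x[\zeta^p]/R\big)^{1/p}.$$

## 3. Markovian Bandit Model

Let $\mathcal T\subseteq\mathcal P^K$ be any set of vectors $\boldsymbol P=(P_1,\dots,P_K)$, each having a unique arm $a^*(\boldsymbol P)$ of largest stationary mean. A bandit model is a pair $(\boldsymbol q,\boldsymbol P)$, where $\boldsymbol P\in\mathcal T$ and $\boldsymbol q$ is any vector of K initial distributions. The arms $(X_{a,n})_{n\ge0}$ are independent Markov chains, and the $j$-th pull of arm $a$ reveals $X_{a,j-1}$.

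A strategy consists of a sampling rule, a stopping rule $\tau_\delta$ and a decision rule $\hat a$. Each may depend on the past observations and on an independent random seed. Let $N_a$ be the number of transitions of arm $a$ observed before stopping, so that $\sum_aN_a\le\tau_\delta$.

**Definition 2 (δ-PC)** *A strategy is δ-PC if, in every bandit model, it stops almost surely and $\mathbb P_{(\boldsymbol q,\boldsymbol P)}(\hat a\ne a^*(\boldsymbol P))\le\delta$. It is integrable if also $\mathbb E_{(\boldsymbol q,\boldsymbol P)}\tau_\delta<\infty$ in every bandit model.*

Moulos (2019a) admits only integrable strategies. Our lower bound holds for the larger class, and our upper bound treats both classes.

We write $(\boldsymbol x,\boldsymbol P)$ for the model started at $\boldsymbol x\in S^K$. Conditioning on the initial states gives

$$\mathbb E_{(\boldsymbol q,\boldsymbol P)}\tau_\delta=\sum_{\boldsymbol x}\Big(\prod_aq_a(x_a)\Big)\mathbb E_{(\boldsymbol x,\boldsymbol P)}\tau_\delta, \tag{3}$$

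so it suffices to prove lower bounds for deterministic initial states.

## 4. Lower Bound on the Sample Complexity

Let $\mathrm{Alt}(\boldsymbol P)=\{\boldsymbol Q\in\mathcal T:a^*(\boldsymbol Q)\ne a^*(\boldsymbol P)\}$, and let $\overline{\mathrm{Alt}}(\boldsymbol P)$ be its closure in $\mathcal Q^K$. Define

$$T^\sharp(\boldsymbol P)^{-1}=\sup_{w}\ \inf_{\boldsymbol Q\in\overline{\mathrm{Alt}}(\boldsymbol P)}\ \sum_{a=1}^Kw_aD(P_a\|Q_a),$$

where $w$ ranges over probability vectors on the arms. The constant $T^*(\boldsymbol P)$ in (1) is given by the same formula with $\mathrm{Alt}(\boldsymbol P)$ in place of its closure. Hence $T^\sharp\ge T^*$.

A point of the closure need not be stochastic or recurrent, and it may have the same best arm as $\boldsymbol P$. The change of measure inequality of Kaufmann et al. (2016) still applies to it, as we show in Appendix A.2.

**Lemma 3** *Let $\delta<1/2$, and fix a δ-PC strategy and a model $(\boldsymbol x,\boldsymbol P)$. Then $T^\sharp(\boldsymbol P)<\infty$. If $\mathbb E_{(\boldsymbol x,\boldsymbol P)}\tau_\delta<\infty$, then every $\boldsymbol Q\in\overline{\mathrm{Alt}}(\boldsymbol P)$ satisfies*

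$$D_2(\delta\|1-\delta)\le\sum_{a=1}^K\mathbb E_{(\boldsymbol x,\boldsymbol P)}\sum_{n<N_a}D\big(P_a(X_{a,n},\cdot)\,\|\,Q_a(X_{a,n},\cdot)\big).$$

To bound the right side we complete the excursion in progress, following Anantharam et al. (1987) and Moulos (2019a). The proof of Lemma 3 in the latter gives this last excursion mean length $R$. But an excursion selected by a stopping rule can be much longer than a typical one. The next lemma, proved in Appendix A.3, accounts for this selection.

**Lemma 4** *Let $(X_n)$ be a chain with transition function $P\in\mathcal P$ and $X_0=x$, and let $\mathcal G$ be an independent σ-algebra. Let $N$ be a stopping time for $\mathcal G_n=\sigma(\mathcal G,X_0,\dots,X_n)$ with $\mathbb EN<\infty$. Put $\kappa=\#\{n<N:X_n=x\}$ and $t=R\,\mathbb E\kappa$. Then, for every $f:S\to[0,\infty]$,*

$$\mathbb E\sum_{n<N}f(X_n)\le t\sum_y\pi_P(y)f(y),\qquad\text{and}\qquad \mathbb EN=t-\mathbb Eh(X_N)\ge t-\rho_{P,x}(t).$$

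We can now state the main result.

**Theorem 5** *Let $\delta\in(0,1/2)$. For every δ-PC strategy and every model $(\boldsymbol x,\boldsymbol P)$,*

$$\mathbb E_{(\boldsymbol x,\boldsymbol P)}[\tau_\delta]\ \ge\ t_\delta-\rho(t_\delta),$$

*where*

$$t_\delta=T^\sharp(\boldsymbol P)\,D_2(\delta\|1-\delta),\qquad \rho(t)=\sup_w\sum_{a=1}^K\rho_{P_a,x_a}(w_at).$$

**Proof** Lemma 3 gives $t_\delta<\infty$. We may assume that $\mathbb E\tau_\delta<\infty$ and $t_\delta>\rho(t_\delta)$. In particular $\mathrm{Alt}(\boldsymbol P)$ is nonempty.

For each arm $a$, Lemma 4 applies to $N_a$, with $\mathcal G$ generated by the seed and the full paths of the other arms. Let $t_a$ be the resulting value of $t$. Lemmas 3 and 4 give

$$D_2(\delta\|1-\delta)\le\sum_at_aD(P_a\|Q_a)\qquad\text{for all }\boldsymbol Q\in\overline{\mathrm{Alt}}(\boldsymbol P).$$

Thus $t=\sum_at_a$ is positive. Taking $w_a=t_a/t$ in the definition of $T^\sharp$ shows that $t\ge t_\delta$. The second part of Lemma 4 gives

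$$\mathbb E\tau_\delta\ge\sum_a\mathbb EN_a\ge\sum_a\big(t_a-\rho_{P_a,x_a}(t_a)\big)\ge t-\rho(t).$$

By Lemma 1, $\rho(s)/s$ is nonincreasing in $s$. Therefore

$$t-\rho(t)\ge\frac t{t_\delta}\big(t_\delta-\rho(t_\delta)\big)\ge t_\delta-\rho(t_\delta).\qquad\blacksquare$$

Since $\rho(t)=o(t)$ and $D_2(\delta\|1-\delta)\sim L$, identity (3) and Fatou's lemma give the asymptotic form.

**Corollary 6** *For any δ-PC strategies and every model $(\boldsymbol q,\boldsymbol P)$, with no condition on $\boldsymbol q$,*

$$\liminf_{\delta\to0}\frac{\mathbb E_{(\boldsymbol q,\boldsymbol P)}[\tau_\delta]}{\log(1/\delta)}\ge T^\sharp(\boldsymbol P).$$

By Lemma 1, the remainder is at most the sum over the arms of the supremum of the mean hitting times of $x_a$. It is therefore bounded when $S$ is finite. It is $O(L^{1/p})$ when the return times have a finite $p$-th moment.

The two leading constants compare as follows. The proof is in Appendix A.4.

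**Proposition 7**

*(a) Suppose that for every arm $a$, whenever $Q^n\in\mathcal P$ converge to some $Q\in\mathcal Q$ with $D(P_a\|Q)<\infty$, the functions $\log(P_a/Q^n)$ are eventually bounded above by one function that is integrable for $\pi_{P_a}(y)P_a(y,z)$. Then $T^\sharp(\boldsymbol P)=T^*(\boldsymbol P)$. This always holds when $S$ is finite.*

*(b) There is a one-parameter family with $S\subset[-1,1]$ for which the following holds, with $K=2$ and $\mathcal T$ the set of all pairs with distinct means. Integrable δ-PC strategies exist for every δ, and for each $v\in(0,1/4)$ some instance has $T^*\le1280$ and $5/v^2\le T^\sharp<\infty$.*

Thus on countable spaces no universal multiple of $T^*$ is attainable, even with bounded rewards.

## 5. Upper Bound on the Sample Complexity

Fix a state $o$. In this section excursions start from $o$, and $R_a=1/\pi_{P_a}(o)$. For a vector $n$ of K positive integers, a *block of shape $n$* consists of $n_a$ excursions of each arm $a$. We write $|n|=\sum_an_a$. Drawing a block takes $R(n)=\sum_an_aR_a$ pulls on average.

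Our strategy learns a good block test from a countable list. Block tests and learned designs are used for i.i.d. data by Ram and Ramdas (2026a) and Degenne and Serré (2026), and pilot samples go back to Kiefer and Sacks (1963). The additional difficulty here is that the cost of a block is random, has an unknown mean, and may have no moment beyond the first.

**Definition 8** *A certificate is a triple $(i,n,\varphi)$. Here $i$ is an arm, and $\varphi$ is a rational-valued function on blocks of shape $n$ that is constant outside a finite set. We require $\mathbb E_{\boldsymbol Q}\,e^\varphi\le1$ for all $\boldsymbol Q\in\mathcal T$ with $a^*(\boldsymbol Q)\ne i$.*

There are countably many certificates. The next lemma says that they reach the rate $1/T^\sharp$. Its proof, in Appendix B.1, uses compactness in the spirit of Ram and Ramdas (2026b).

**Lemma 9** *If $\boldsymbol P\in\mathcal T$ and $T^\sharp(\boldsymbol P)<T<\infty$, then some certificate $(a^*(\boldsymbol P),n,\varphi)$ satisfies $R(n)\le T\,\mathbb E_{\boldsymbol P}\,\varphi$.*

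By Lemma 3, the hypothesis of the next theorem holds whenever a δ-PC strategy exists for some $\delta<1/2$.

**Theorem 10** *Suppose that $T^\sharp(\boldsymbol P)<\infty$ for all $\boldsymbol P\in\mathcal T$.*

*(a) There are δ-PC strategies such that*

$$\lim_{\delta\to0}\frac{\mathbb E_{(\boldsymbol q,\boldsymbol P)}[\tau_\delta]}{\log(1/\delta)}=T^\sharp(\boldsymbol P) \tag{4}$$

*in every model in which each arm reaches $o$ in finite mean time. This includes all deterministic initial states. In these models $\mathbb E\tau_\delta<\infty$ for every δ.*

*(b) If an integrable $\delta_0$-PC strategy exists for some $\delta_0<1/2$, then there are integrable δ-PC strategies that satisfy (4) in every model.*

**Proof** By Corollary 6 we need only bound the limit superior.

*The strategy.* Enumerate the certificates as $(i_j,n^j,\varphi_j)$, $j\ge1$. First pull each arm until it shows $o$. Then run rounds $s=s_0,s_0+1,\dots$, where $s_0=\lceil L\rceil+1$. In round $s$ put $k=\lfloor s^{1/8}\rfloor$, and call $j$ *admissible* if $j$, $|n^j|$ and $\sup|\varphi_j|$ are all at most $k$. The round has three steps, all on fresh excursions.

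1. Draw $k$ excursions of each arm $a$, and let $\hat R_a$ be their average length. For each admissible $j$, draw $k^5$ blocks of shape $n^j$, and let $\hat g_j$ be the average of $\varphi_j$ over them.
2. Put $\ell_j=\hat g_j-2/k$ and $\hat R(n)=\sum_an_a\hat R_a$. Among the admissible $j$ with $\ell_j\ge1/k$, let $J$ minimize $\hat R(n^j)/\ell_j$. If there is no such $j$, end the round.
3. Draw $m=\lceil s/\ell_J\rceil$ blocks of shape $n^J$. If the sum of $\varphi_J$ over them is at least $s$, stop and output $i_J$.

*Error probability.* Condition on everything before step 3. If $i_J$ is not the best arm, Markov's inequality and Definition 8 bound the probability of stopping in this round by $e^{-s}$. The total error probability is at most $\sum_{s\ge s_0}e^{-s}<\delta$.

*Termination.* Fix $\boldsymbol P$ and a finite $T>T^\sharp(\boldsymbol P)$. Let $j^*$ be the index of a certificate from Lemma 9, and write $g_j=\mathbb E_{\boldsymbol P}\varphi_j$. Take $s$ so large that $j^*$ is admissible and $g_{j^*}\ge4/k$.

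Let $E_s$ be the event that $|\hat g_j-g_j|\le1/k$ for all admissible $j$. Hoeffding's inequality gives $\mathbb P(E_s^c)\le2ke^{-k/2}$. On $E_s$, every admissible $j$ satisfies

$$g_j-3/k\le\ell_j\le g_j-1/k,$$

so $j^*$ competes in step 2. On this event we also have $s\le m(g_J-1/k)$ and $m\ge s/k\ge k^7$. By Hoeffding's inequality, step 3 then fails with conditional probability at most $e^{-m/(2k^4)}\le e^{-k^3/2}$. Hence the probability $f_s$ that round $s$ does not stop tends to zero. The rounds are independent, so the strategy stops almost surely.

*Cost.* Let $R_{\max}=\max_aR_a$. The mean cost of step 1 is at most $(Kk+k^7)R_{\max}=o(s)$. Given step 1, the mean cost of step 3 is

$$mR(n^J)\le s\,\frac{R(n^J)}{\ell_J}+kR_{\max}.$$

We always have $R(n^J)/\ell_J\le k^2R_{\max}$, so the event $E_s^c$ contributes $o(s)$. Put $\Lambda=\max_aR_a/\hat R_a$. On $E_s$, the choice of $J$ gives

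$$\frac{R(n^J)}{\ell_J}\le\Lambda\,\frac{\hat R(n^J)}{\ell_J}\le\frac{\Lambda\,\hat R(n^{j^*})}{g_{j^*}-3/k}.$$

The law of large numbers gives $\hat R_a\to R_a$ in mean, and so $\Lambda\to1$ in probability. Also $\Lambda\le R_{\max}$, because $\hat R_a\ge1$. The expectation of the right side therefore tends to $R(n^{j^*})/g_{j^*}\le T$.

So, for any $\varepsilon\in(0,1)$ and all large $s$, round $s$ has mean cost at most $(T+\varepsilon)s$, and $f_s\le\varepsilon$. The total mean cost of the rounds is thus finite for every $s_0$. For large $s_0$ it is at most

$$\sum_{r\ge0}\varepsilon^r(T+\varepsilon)(s_0+r)=\frac{T+\varepsilon}{1-\varepsilon}\,s_0+O(1).$$

In the models of (a), the initial phase has a finite mean cost that does not depend on δ. Letting $\varepsilon\downarrow0$ and $T\downarrow T^\sharp(\boldsymbol P)$ proves (a).

*Arbitrary initial distributions.* Let $\tau'$ be the stopping rule of the integrable $\delta_0$-PC strategy. We claim that $b(\boldsymbol P)=\sup_{\boldsymbol x}\mathbb E_{(\boldsymbol x,\boldsymbol P)}\tau'$ is finite. Otherwise choose $\boldsymbol x^j$, $j\ge1$, with $\mathbb E_{(\boldsymbol x^j,\boldsymbol P)}\tau'\ge2^{jK}$. Let $q_a$ be the mixture of the point masses at $x^j_a$ with weights $2^{-j}$. Then (3) gives $\mathbb E_{(\boldsymbol q,\boldsymbol P)}\tau'=\infty$, a contradiction.

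Modify the strategy of (a) as follows. If the initial phase is unfinished after $\lceil\sqrt L\rceil$ pulls, abandon it. Run the $\delta_0$-PC strategy $m'=\lceil L/(2(1/2-\delta_0)^2)\rceil$ times in succession, and output its most frequent answer.

Given the past, each run faces a bandit model with the same $\boldsymbol P$. It therefore errs with conditional probability at most $\delta_0$, and has conditional mean length at most $b(\boldsymbol P)$. By the Azuma–Hoeffding inequality, the vote errs with probability at most δ. Each of the two branches thus has conditional error probability at most δ, and the modified strategy is δ-PC and integrable.

In every model, recurrence makes the probability of the vote tend to zero as $\delta\to0$. The mean cost is at most

$$\lceil\sqrt L\rceil+\big(T^\sharp(\boldsymbol P)+o(1)\big)L+o(1)\,m'b(\boldsymbol P),$$

which proves (b). ∎

Together with Proposition 7(a), this shows that $T^*$ is attained, with no factor of four, for every family on a finite state space.

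## 6. Optimality of the Remainder

Suppose that an arm yields information only when an excursion begins. If it reaches a state far from its starting point, the learner can abandon it and collect the information from another arm. We show that this recovers at least a fraction

$$\alpha_K=\Big(1-\frac1K\Big)\Big(1-\frac1{2\sqrt K}\Big)$$

of the remainder as $\delta\to0$. Note that $\alpha_K>0.32$ for $K\ge2$, and $\alpha_K\to1$.

Throughout this section $K\ge2$, and $B$ is any irreducible, positive recurrent transition function on a countable set $\mathcal Z$, with a state $o$ such that $B(o,o)=0$. The quantities $\zeta$, $R$, $h$ and $V$ refer to $(B,o)$. The rule for abandoning arms comes from the next lemma, proved in Appendix B.2. Its proof relaxes the number of stops to a constraint in expectation, as is done for multi-unit prophet inequalities (Alaei, 2014).

**Lemma 11** *For each integer $n\ge1$ there is a randomized stopping time $1\le\sigma\le\zeta$ of the chain $B$, started at $o$, with the following property. Let $Z^1,Z^2,\dots$ be independent copies of the state at time $\sigma$. Let $M$ be the smaller of $n$ and the index of the $(K-1)$-th copy that differs from $o$. Then*

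$$\mathbb E\sum_{j\le M}h(Z^j)\ge\alpha_K\,K\rho_{B,o}(nR/K)-1.$$

**Theorem 12** *There is a universal constant $C$ with the following property. For every $K$, $B$ and $o$ as above, there are a one-parameter family, a set $\mathcal T$ and a model $(\boldsymbol x,\boldsymbol P)$ such that:*

*(i) every arm has mean return time $R$ and $\rho_{P_a,x_a}=\rho_{B,o}$, and $0<T^\sharp(\boldsymbol P)=T^*(\boldsymbol P)<\infty$;*

*(ii) for every $\delta\le1/8$, some δ-PC strategy satisfies*

$$\mathbb E_{(\boldsymbol x,\boldsymbol P)}[\tau_\delta]\le t_\delta-\alpha_K\big(1-2L^{-1/3}\big)\rho(t_\delta)+K+CR.$$

*If $K=2$, then $\mathcal T$ consists of all pairs with distinct means. If $\mathcal Z$ is finite, then $|S|=4|\mathcal Z|-3$ and the strategies are integrable.*

**Proof**

*The family.* For $\theta\in[0,1]$, let $p_\theta$ be the law of a *label* $Y=F+2F'$. Here $F$ and $F'$ are independent Bernoulli variables with the following means.

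| | $\theta=0$ | $0<\theta<1$ | $\theta=1$ |
|---|---|---|---|
| $\mathbb EF$ | $1/3$ | $1/2$ | $2/3$ |
| $\mathbb EF'$ | $1/2$ | $1/2+(\theta-1/2)/6$ | $1/2$ |

In every case $\mathbb EY=(4+\theta)/3$.

The chain $P_\theta$ lives on $\{o\}\cup\big((\mathcal Z\setminus\{o\})\times\{0,1,2,3\}\big)$. Its *base component* moves according to $B$. On leaving $o$, it draws an independent label from $p_\theta$ and keeps it until it returns. We embed the states in $\mathbb R$ by $o\mapsto0$ and $(z,y)\mapsto y+\iota(z)$, where $\iota$ is an injection into $(0,1)$. The stationary mean is a constant plus $(1-1/R)\theta/3$, and the support does not depend on $\theta$. So this is a one-parameter family.

Let $\mathcal T$ consist of the parameter vectors with a unique largest coordinate for which either arm 1 is best, or $\theta_a>0$ for all $a\ge2$. For $K=2$ this excludes no pair with distinct means. Let $\boldsymbol P$ have parameters $(1,0,\dots,0)$, and let $\boldsymbol x=(o,\dots,o)$.

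*Proof of (i).* Labels do not affect hitting times, and in the definition of $V$ they act only as randomization. Hence every arm has remainder function $\rho_{B,o}$, and concavity gives $\rho(t)=K\rho_{B,o}(t/K)$.

We have $D(P_\theta\|P_\lambda)=D(p_\theta\|p_\lambda)/R$. Under any alternative, and so under any limit of alternatives, $\mathbb EF\le1/2$ for arm 1 and $\mathbb EF\ge1/2$ for every other arm. By data processing, each arm then has divergence at least $I/R$, where

$$I=D_2(2/3\,\|\,1/2)=\tfrac13\log\tfrac{32}{27}>\tfrac1{18}.$$

Along alternatives whose coordinates all tend to $1/2$, all K divergences tend to $I/R$. Thus $T^\sharp(\boldsymbol P)=T^*(\boldsymbol P)=R/I$.

*The strategy.* Pull each arm until it shows $o$, and set $W=1$. When a new label is seen, multiply $W$ by $4/3$ if it comes from arm 1 and has $F=1$, or comes from another arm and has $F=0$. Otherwise multiply $W$ by $2/3$. Let $n=\lceil(L-L^{2/3})/I\rceil$, and take $\sigma$ from Lemma 11.

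1. Start with arm 1. A *trial* runs the current arm from $o$ and stops it by applying $\sigma$ to the base component, with fresh randomization. If the trial ends away from $o$, abandon that arm and move to the next. End this stage after $n$ trials, or as soon as $K-1$ arms have been abandoned.
2. While $\delta/K^2<W<2/\delta$, draw complete excursions of arm K.
3. If $W\ge2/\delta$, output arm 1. Otherwise use the following fallback. Bring all arms back to $o$, and draw fresh excursions in sweeps of one per arm. Stop after sweep $m$ if the label sum of one arm exceeds every other by at least $\sqrt{18m\log(4Km^2/\delta)}$, and output that arm.

*Correctness.* Under any alternative, $W$ is a nonnegative supermartingale. It therefore reaches $2/\delta$ with probability at most $\delta/2$. Differences of labels lie in $[-3,3]$, so by Hoeffding's inequality the fallback errs with probability at most $\sum_m\delta/(4m^2)<\delta/2$.

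Each label multiplies $W$ by $2/3$ with conditional probability at least $1/3$. Hence the number of excursions in stage 2 has geometric tails in every model. Let $\Delta>0$ be the gap between the two largest label means. Once the threshold of the fallback is below $m\Delta/2$, the probability that it continues past sweep $m$ is at most $Ke^{-m\Delta^2/72}$. Its mean number of sweeps is therefore finite. At $\boldsymbol P$, where $\Delta=1/3$, this mean is $O(\log(K/\delta))$.

The strategy is thus δ-PC, and it is integrable when $\mathcal Z$ is finite. Here and below, the $O(\cdot)$ terms have universal constants.

*Cost at $(\boldsymbol x,\boldsymbol P)$.* The increments of $\log W$ are now i.i.d. with mean $I$. They are independent of the base paths and of the seed. Let $M$ be the number of trials, let $J$ be the number of labels seen in stages 1 and 2, and let $H$ be the sum of $h$ over the states at which arms were abandoned. By the identity in Lemma 4, the mean number of pulls before stage 3 is

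$$K+R\,\mathbb EJ-\mathbb EH.$$

Write $W_j$ for the value of $W$ after $j$ labels. If stage 2 is nonempty, then $W_J\le8/(3\delta)$. Wald's identity therefore gives

$$I\,\mathbb EJ=\mathbb E\log W_J\le L+1+\mathbb E(\log W_M-L)_+.$$

The variable $M$ is independent of the increments, and $M\le n\le18L$. The increments lie in an interval of length less than one. Hoeffding's lemma with $\eta=L^{-1/2}$ gives

$$\mathbb E(\log W_M-L)_+\le\eta^{-1}e^{\eta(nI-L)+\eta^2n/8}\le\sqrt L\,e^{4-L^{1/6}}=O(1).$$

Since $0\le L-D_2(\delta\|1-\delta)\le2$, we obtain $R\,\mathbb EJ\le t_\delta+O(R)$.

The process $1/W$ is a martingale of mean one, even conditionally on the base paths and the seed. So the fallback has conditional probability at most $\delta/K^2$. Its contribution to the mean cost, including the return of the abandoned arms to $o$, is at most

$$\frac{\delta}{K^2}\Big(\mathbb EH+O\big(KR\log(K/\delta)\big)\Big)\le\delta\,\mathbb EH+O(R).$$

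Altogether, $\mathbb E\tau_\delta\le t_\delta-(1-\delta)\mathbb EH+K+O(R)$.

Finally, $nR\ge(1-L^{-1/3})t_\delta$. Lemmas 11 and 1 give

$$\mathbb EH\ge\alpha_K\rho(nR)-1\ge\alpha_K(1-L^{-1/3})\rho(t_\delta)-1.$$

As $\delta\le L^{-1/3}$, this proves (ii). ∎

**Corollary 13**

*(a) Inequality (1) fails for a one-parameter family on nine states, with $K=2$, integrable δ-PC strategies, and all sufficiently small δ.*

*(b) For each $p>1$ there is a one-parameter family with bounded rewards, and a model in it, such that*

$$\inf_{\delta\text{-PC}}\mathbb E[\tau_\delta]=T^*\log(1/\delta)-\Theta\big((\log(1/\delta))^{1/p}\big).$$

*(c) Theorem 5 becomes false if $\rho$ is replaced by $\alpha\rho$ for any universal $\alpha<1$, even if one also subtracts an instance-dependent constant.*

**Proof** For (a), take $\mathcal Z=\{o,1,2\}$ with

$$B(o,2)=B(2,o)=\varepsilon,\qquad B(o,1)=B(2,2)=1-\varepsilon,\qquad B(1,o)=1.$$

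Then $R=3-\varepsilon$ and $\max h=1/\varepsilon$, so $\rho(t)\to2/\varepsilon$ by Lemma 1. Theorem 12 gives

$$\limsup_{\delta\to0}\,(\mathbb E\tau_\delta-t_\delta)\le-2\alpha_2/\varepsilon+2+3C.$$

For small $\varepsilon$ this is less than $-6$, whereas (1) asserts that $\mathbb E\tau_\delta-t_\delta\ge-2R>-6$.

For (b), take $\mathcal Z=\{0,1,\dots\}$ and $o=0$, with $B(0,k)\propto k^{-p-1}$ and $B(k,k-1)=1$ for $k\ge1$. Then $h(k)=k$, and $V(u)=\sum_kB(0,k)(k-u)_+=\Theta((1+u)^{1-p})$. Hence $\rho(t)=\Theta(t^{1/p})$, and Theorems 5 and 12 give the two sides.

For (c), use the chain from (b), with K so large that $\alpha_K>\alpha$. ∎

## 7. Conclusion

For arbitrary families of positive recurrent chains on a countable space, the sample complexity of best arm identification is $(T^\sharp+o(1))\log(1/\delta)$. At every confidence level $\delta<1/2$, a strategy can save at most $\rho(t_\delta)$ samples relative to $t_\delta$, and the coefficient of this remainder cannot be lowered.

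The optimality of $\rho$ is a worst-case statement over families with a given excursion structure, and for $K\ge3$ our example restricts the set $\mathcal T$. The second-order term of an individual family on an infinite state space remains to be found. Also, the strategy of Theorem 10 enumerates certificates and is not meant to be practical. Efficient strategies for specific families, such as queues, would be of interest.

## Appendix A. Lower Bound on the Sample Complexity

### A.1. Proof of Lemma 1

The function $\rho_{P,x}$ is an infimum of nondecreasing affine functions, so it is concave and nondecreasing. Taking $u=0$ gives $\rho_{P,x}(0)=0$.

Let $\sigma\le\zeta$ be a stopping time, and let $\mathcal F_\sigma$ be the information available at that time. The strong Markov property gives $h(X_\sigma)\le\mathbb E_x[\zeta\mid\mathcal F_\sigma]$. By Jensen's inequality, $V(u)\le\mathbb E_x(\zeta-u)_+$. This tends to zero as $u\to\infty$, so $\rho_{P,x}(t)=o(t)$. It is also at most $u^{1-p}\mathbb E_x\zeta^p$, and the choice $u=(t\,\mathbb E_x\zeta^p/R)^{1/p}$ gives the moment bound.

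If $\sup h<\infty$, then $u=\sup h$ gives $\rho_{P,x}\le\sup h$. If $0\le u<\sup h$, then $V(u)>0$, because an excursion visits any given state with positive probability. Since $V$ is nonincreasing, $\rho_{P,x}(t)\ge\min\{u,tV(u)/R\}$, which equals $u$ for large $t$. ∎

### A.2. Proof of Lemma 3

A *transcript* $\omega$ is a finite sequence of arms and observed states, followed by a decision, in which the first observation of each pulled arm $a$ is $x_a$. There are countably many transcripts. Let $s(\omega)$ be the probability, over the seed, that the strategy follows $\omega$ when fed its observations. This includes stopping at its end and making its decision. For $\boldsymbol Q\in\mathcal Q^K$ define

$$p_{\boldsymbol Q}(\omega)=s(\omega)\prod Q_a(y,z),$$

where the product runs over all transitions $y\to z$ of all arms $a$ in $\omega$. This is continuous in $\boldsymbol Q$. For stochastic $\boldsymbol Q$ it is the probability of $\omega$. Every substochastic function is dominated by a stochastic one, so $p_{\boldsymbol Q}$ is always a sub-probability.

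Let $\mathcal E$ be the set of transcripts with decision $a^*(\boldsymbol P)$. Then $p_{\boldsymbol P}(\mathcal E)\ge1-\delta$, and $p_{\boldsymbol Q}(\mathcal E)\le\delta$ on $\mathrm{Alt}(\boldsymbol P)$. Fatou's lemma extends the second inequality to $\overline{\mathrm{Alt}}(\boldsymbol P)$.

In particular $\boldsymbol P\notin\overline{\mathrm{Alt}}(\boldsymbol P)$. So there are $\eta>0$ and finitely many triples $(a,y,z)$ such that each $\boldsymbol Q$ in the closure has $|P_a(y,z)-Q_a(y,z)|\ge\eta$ for one of them. For that triple, the log-sum and Pinsker inequalities give $D(P_a\|Q_a)\ge2\eta^2\pi_{P_a}(y)$. Taking $w$ uniform shows that $T^\sharp(\boldsymbol P)<\infty$.

Now let $\boldsymbol Q\in\overline{\mathrm{Alt}}(\boldsymbol P)$. Since $p_{\boldsymbol Q}(\mathcal E^c)\le1-p_{\boldsymbol Q}(\mathcal E)$, the log-sum inequality gives

$$D(p_{\boldsymbol P}\|p_{\boldsymbol Q})\ge D_2\big(p_{\boldsymbol P}(\mathcal E)\,\|\,p_{\boldsymbol Q}(\mathcal E)\big)\ge D_2(1-\delta\|\delta)=D_2(\delta\|1-\delta).$$

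The left side is the expected sum of $\log(P_a(y,z)/Q_a(y,z))$ over the observed transitions. Given the past, each term has conditional mean $D(P_a(y,\cdot)\|Q_a(y,\cdot))$, and its negative part has conditional mean at most one. As $\mathbb E\tau_\delta<\infty$, the sum of the negative parts is integrable. We may therefore replace each term by its conditional mean, which gives the claim. ∎

### A.3. Proof of Lemma 4

Let $0=\zeta_0<\zeta_1<\cdots$ be the times of the visits to $x$. Then $\zeta_\kappa$ is the first visit at or after time $N$. For $k\ge1$ we have $\{\kappa\ge k\}=\{\zeta_{k-1}<N\}\in\mathcal G_{\zeta_{k-1}}$. The strong Markov property and (2) give

$$\mathbb E\sum_{n<\zeta_\kappa}f(X_n)=\sum_{k\ge1}\mathbb P(\kappa\ge k)\,R\sum_y\pi_P(y)f(y)=t\sum_y\pi_P(y)f(y).$$

Since $N\le\zeta_\kappa$, this proves the first claim. Taking $f=1$ and applying the strong Markov property at $N$ gives $t=\mathbb E\zeta_\kappa=\mathbb EN+\mathbb Eh(X_N)$.

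For $u\ge0$ we have, on every path,

$$h(X_N)\le u+\sum_{k\ge1}1\{\kappa\ge k\}\big(h(X_{N\wedge\zeta_k})-u\big)_+.$$

Indeed, if $\kappa=0$ the left side is zero, and otherwise the term $k=\kappa$ suffices.

Condition on $\mathcal G_{\zeta_{k-1}}$, on the event $\{\kappa\ge k\}$. The chain after $\zeta_{k-1}$ is a fresh copy started at $x$. The time $N\wedge\zeta_k-\zeta_{k-1}$ is a stopping time of this copy, and is no larger than its return time. So the $k$-th term has mean at most $\mathbb P(\kappa\ge k)V(u)$. Hence $\mathbb Eh(X_N)\le u+tV(u)/R$, and we take the infimum over $u$. ∎

### A.4. Proof of Proposition 7

(a) Let $\boldsymbol Q^n\in\mathrm{Alt}(\boldsymbol P)$ converge to $\boldsymbol Q$. For each arm, $\limsup_nD(P_a\|Q^n_a)\le D(P_a\|Q_a)$. This is trivial when the right side is infinite, and is the reverse Fatou lemma otherwise. So for every $w$, the infima over $\mathrm{Alt}(\boldsymbol P)$ and over its closure agree.

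If $S$ is finite and $D(P_a\|Q)<\infty$, then $Q$ is positive on the finite support of $P_a$. The log-ratios are therefore eventually bounded there.

(b) Let $z_k=-2^{-k}$ for $k\ge1$, and let $S=\{-1,0,1\}\cup\{z_k:k\ge1\}$. For $v\in[0,1)$ define

$$P_v(0,\pm1)=\frac{1\pm v}4,\qquad P_v(0,z_k)=2^{-k-1},\qquad P_v(\pm1,0)=1,\qquad P_v(z_k,0)=P_v(z_k,z_k)=\frac12.$$

By (2), the stationary distribution has $\pi(0)=2/5$ and $\pi(z_k)=\frac25\,2^{-k}$, and the stationary mean is $(3v-2)/15$.

Let $\tilde P_k$ agree with $P_0$, except that from $z_k$ it moves to $0$ with probability $e^{-4^k}$ and otherwise stays. Then $\tilde P_k\to P_0$ pointwise. An excursion of $\tilde P_k$ from $0$ spends a mean time $2^{-k-1}e^{4^k}$ at $z_k$, and a mean time at most $5/2$ elsewhere. So the stationary means of the $\tilde P_k$, which are negative, tend to zero.

Select infinitely many $\tilde P_k$ with distinct means in $(-1/30,0)$. Form $\mathcal P$ from $\{P_v:0<v<1\}$ by substituting each selected $\tilde P_k$ for the member with the same mean. This is a one-parameter family.

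The stationary mean is continuous on $\mathcal P$. Indeed, each $\tilde P_k$ is isolated by its entry $(z_k,0)$. The entry $(0,1)$ equals $1/4$ for every $\tilde P_k$, and equals $(1+v)/4>1/4$ for $P_v$. Hence no instance lies in the closure of its alternatives, and $T^\sharp<\infty$ everywhere by the argument in A.2. Each member of $\mathcal P$ has bounded mean hitting times of $0$. The strategies of Theorem 10(a), with $o=0$, are therefore integrable.

Consider the instance $(P_{1/2},P_v)$ with $v<1/4$. Its best arm is the first, with mean $-1/30$. The alternatives $(P_{1/2},\tilde P_k)$ converge to $(P_{1/2},P_0)$, so

$$1/T^\sharp\le D(P_v\|P_0)=\tfrac15D_2\big(\tfrac{1+v}2\,\big\|\,\tfrac12\big)\le v^2/5.$$

On the other hand, for $u,u'\in(0,1)$,

$$D(P_u\|P_{u'})\ge\frac{(u-u')^2}{10},\qquad D(P_u\|\tilde P_k)\ge\tfrac25\,2^{-k}\big(\tfrac12 4^k-\log2\big)\ge\tfrac14.$$

The first bound is Pinsker's inequality, and the second keeps only the row of $z_k$.

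An alternative either contains some $\tilde P_k$, or has the form $(P_{u_1},P_{u_2})$ with $u_1<u_2$. In the second case $|u_1-1/2|\ge1/8$ or $|u_2-v|\ge1/8$. In both cases one of the two divergences is at least $1/640$. Taking $w=(1/2,1/2)$ gives $T^*\le1280$. ∎

## Appendix B. Upper Bounds on the Sample Complexity

### B.1. Proof of Lemma 9

If $\mathrm{Alt}(\boldsymbol P)$ is empty, a large constant $\varphi$ will do. Otherwise choose $w$ for which the infimum defining $1/T^\sharp$ exceeds $1/T$. For any $\varepsilon>0$ there is a vector $r$ of positive integers with $r_aR_a/R(r)\ge(1-\varepsilon)w_a$ for all $a$. Taking $\varepsilon$ small, we obtain

$$\sum_ar_aR_aD(P_a\|Q_a)>b:=R(r)/T\qquad\text{for all }\boldsymbol Q\in\overline{\mathrm{Alt}}(\boldsymbol P). \tag{5}$$

For a block $\omega$ of shape $r$, let $\nu_{\boldsymbol Q}(\omega)$ be the product of its transition weights under $\boldsymbol Q$. As in A.2, $\nu_{\boldsymbol Q}$ is a sub-probability, and $\nu_{\boldsymbol Q}(\omega)$ is continuous in $\boldsymbol Q$. For $\boldsymbol Q\in\mathcal T$ it is the law of a block. Applying (2) to the positive and negative parts of $\log(P_a/Q_a)$ shows that the left side of (5) equals $D(\nu_{\boldsymbol P}\|\nu_{\boldsymbol Q})$.

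*A test near one alternative.* Fix $\boldsymbol Q\in\overline{\mathrm{Alt}}(\boldsymbol P)$. On the support of $\nu_{\boldsymbol P}$ put $\gamma=\min\{\nu_{\boldsymbol P}/\nu_{\boldsymbol Q},A\}$, where $A\ge1$. The function $\log\gamma$ is integrable for $\nu_{\boldsymbol P}$. By monotone convergence, its mean exceeds $b$ when $A$ is large. Fix such an $A$, and then $\eta\in(0,1/2)$ with

$$\log(1-2\eta)+\mathbb E_{\boldsymbol P}\log\gamma>b.$$

For a finite subset $E$ of the support, set $f=\eta+(1-2\eta)\gamma1_E$. Then

$$\mathbb E_{\boldsymbol P}\log f\ge\mathbb E_{\boldsymbol P}\big[1_E\log((1-2\eta)\gamma)\big]+\nu_{\boldsymbol P}(E^c)\log\eta,$$

which exceeds $b$ when $E$ is large enough. Fix such an $E$. The function $\log f$ is bounded. The set

$$U=\Big\{\boldsymbol Q'\in\mathcal Q^K:\ (1-2\eta)\sum_{\omega\in E}\gamma(\omega)\nu_{\boldsymbol Q'}(\omega)<1-\eta\Big\}$$

is open, and it contains $\boldsymbol Q$ because $\gamma\nu_{\boldsymbol Q}\le\nu_{\boldsymbol P}$. Every $\boldsymbol Q'\in U$ satisfies $\sum_\omega f(\omega)\nu_{\boldsymbol Q'}(\omega)\le1$.

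*A test against all alternatives.* By compactness, finitely many such sets $U_1,\dots,U_d$ cover $\overline{\mathrm{Alt}}(\boldsymbol P)$. Let $f_1,\dots,f_d$ be the corresponding functions. View a block of shape $mr$ as $m$ independent blocks $\omega_1,\dots,\omega_m$ of shape $r$, and put

$$\psi_m=\min_{j\le d}\ \sum_{l=1}^m\log f_j(\omega_l).$$

Any $\boldsymbol Q\in\mathrm{Alt}(\boldsymbol P)$ lies in some $U_j$, so $\mathbb E_{\boldsymbol Q}e^{\psi_m}\le(\mathbb E_{\boldsymbol Q}f_j)^m\le1$. The law of large numbers and bounded convergence give

$$\mathbb E_{\boldsymbol P}\psi_m/m\to\min_j\mathbb E_{\boldsymbol P}\log f_j>b.$$

Fix $m$ with $\mathbb E_{\boldsymbol P}\psi_m>mb$, and a rational lower bound $c$ of the bounded function $\psi_m$. Define $\varphi$ by rounding $\psi_m$ down to rational values on a finite set, and setting it equal to $c$ elsewhere. Then $\varphi\le\psi_m$, so $(a^*(\boldsymbol P),mr,\varphi)$ is a certificate. If the set is large enough and the rounding fine enough, then $\mathbb E_{\boldsymbol P}\varphi>mb=R(mr)/T$. ∎

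### B.2. Proof of Lemma 11

Let $(Z_l)$ be the chain $B$ started at $o$. For $p\ge0$ define

$$G(p)=\sup\big\{\mathbb Eh(Z_\sigma):\ \sigma\le\zeta,\ \mathbb P(Z_\sigma\ne o)\le p\big\}.$$

This function is nondecreasing, and it is bounded by $V(0)\le R$. It is concave, because stopping times may be randomized.

Given $\sigma$ and $u\ge0$, let $\sigma'=\sigma$ if $h(Z_\sigma)>u$, and let $\sigma'=\zeta$ otherwise. Then

$$\mathbb E(h(Z_\sigma)-u)_+=\mathbb Eh(Z_{\sigma'})-u\,\mathbb P(Z_{\sigma'}\ne o).$$

Hence $V(u)\le\sup_p\{G(p)-up\}$. Take for $u\ge0$ a supergradient of $G$ at $K/n$, so that this supremum is attained at $p=K/n$. We obtain

$$nG(K/n)\ge Ku+nV(u)\ge K\rho_{B,o}(nR/K).$$

Choose $\sigma$ with $p=\mathbb P(Z_\sigma\ne o)\le K/n$ and $g=\mathbb Eh(Z_\sigma)\ge G(K/n)-1/n$. Replacing the value $\sigma=0$ by $\zeta$ changes neither $p$ nor $g$, so we may assume $\sigma\ge1$. By Wald's identity, the expectation in the lemma equals $g\,\mathbb EM$. It remains to prove that $\mathbb EM\ge\alpha_Kn$.

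If $p=0$, then $M=n$. Otherwise let $\Xi$ count the indices $j\le n$ with $Z^j\ne o$. It is binomial with mean $m=np\le K$. Put $d=K-m$, so that $d\ge\sqrt K-\sqrt m$. By the Cauchy–Schwarz inequality,

$$\mathbb E(\Xi-K)_+=\frac{\mathbb E|\Xi-K|-d}2\le\frac{\sqrt{m+d^2}-d}{2}=\frac{m}{2(\sqrt{m+d^2}+d)}\le\frac m{2\sqrt K}.$$

A second use of Wald's identity gives

$$p\,\mathbb EM=\mathbb E\min(\Xi,K-1)\ge\Big(1-\frac1K\Big)\mathbb E\min(\Xi,K)\ge\alpha_K\,np.\qquad\blacksquare$$
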